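# A Lifted Kernel Function for Interior-Point Decomposition in Linear Optimization: A Square-Root Bound on the Number of Coordination Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimization (LO) problems, and more generally monotone linear complementarity problems of order $n$, that consist of independent blocks tied together by $d$ linking variables and constraints. A decomposition method solves subproblems inside the blocks and coordinates them in rounds. The classical bounds on the number of rounds grow as $\sqrt n$ for interior-point decomposition and as $d$ for cutting-plane methods. We give a deterministic large-update method that, from a well-centered starting point, reaches accuracy $\epsilon$ in $\mathcal O(\sqrt d\,\log^6 n\,\log(n/\epsilon))$ rounds. The number, size and rank of the blocks enter only through $\log n$. In each round the blocks solve strongly monotone equations, which we assume are solved exactly, and the master receives one $d\times(d+1)$ matrix. The method rests on a lifted kernel function of $d+1$ variables whose Hessian is everywhere within a polylogarithmic factor of a multiple of the identity.

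**Keywords.** Interior-point methods, Kernel function, Decomposition, Arrowhead structure, Stochastic programming, Complexity bounds.

**MSC.** 90C05; 90C06; 90C33; 90C51.

## 1 Introduction

Since the work of Karmarkar [12], the complexity of interior-point methods (IPMs) has been tied to the choice of a barrier. Peng, Roos and Terlaky [19] and Bai, El Ghami and Roos [1] showed that suitable kernel functions give large-update methods with $\mathcal O(\sqrt n\log n\log(n/\epsilon))$ iterations. Guemmaz [9] obtained this bound with a sum of power terms, designed to separate the local behavior of the barrier from its global behavior, and left problems with special structure open. All these bounds depend on the total dimension $n$, even for the test problem of [9], which is a direct sum of two-variable problems.

For structured problems, separating local from global behavior has a precise meaning. Many large models consist of blocks coupled by a few linking variables and constraints. Two-stage stochastic programs and energy system models are examples [13]. Following Dantzig and Wolfe [6] and Benders [3], one lets each block solve its own subproblem while a master adjusts the $d$ linking quantities. The global cost is the number of such rounds.

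Three lines of work bound this number.

- Interior-point decomposition, analyzed by Zhao [23] and by Mehrotra and Özevin [16], solves centering problems in the blocks and takes Newton steps in the master. It needs $\mathcal O(\sqrt n)$ rounds per digit.
- Cutting-plane methods such as Vaidya's [22] need a number of rounds per digit that is linear in $d$, however large the blocks are.
- The method of Lee and Sidford [15] needs about $\sqrt{\operatorname{rank}}$ iterations per digit. This gives about $\sqrt d$ rounds when the blocks only impose inequalities on $d$ shared variables; see [8], and see [21] for a semidefinite analogue of the barrier. Private variables of the blocks, such as recourse decisions, add to the rank.

We show that about $\sqrt d$ rounds per digit suffice for arbitrary linear blocks, with linking variables and linking constraints present together. To a kernel function $\varphi$ we associate the *lifted kernel*

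$$\psi(x,\rho)=\mathbb E\,\varphi\big(x+\langle\rho,\xi\rangle\big),\qquad x\in\mathbb R,\quad\rho\in\mathbb R^d,\quad\xi\sim N(0,I_d).\tag{1}$$

It leads to the following result, whose terms are defined in Section 2.

**Theorem 1.** Consider a monotone linear complementarity problem of order $n\ge2$ in arrowhead form with $d\ge1$ linking indices. Suppose that a strictly feasible pair with $\frac12e\le t^0s^0\le2e$ is given and that the block subproblems are solved exactly. Then, for $0<\epsilon\le1$, Algorithm 1 finds a strictly feasible pair with $t^Ts\le\epsilon$ in

$$\mathcal O\left(\sqrt d\,\log^6n\,\log\frac n\epsilon\right)$$

rounds. The implied constant is absolute.

For LO, the self-dual embedding supplies the starting point at the price of two more linking indices (Corollary 1). To our knowledge, no earlier decomposition method for this class has a number of rounds that is sublinear in $d$, polylogarithmic in $n$ and logarithmic in $1/\epsilon$.

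The usual analysis of an IPM keeps every variable within a constant factor of its previous value. Here the variables inside a block may change by large factors in one round. We control only a $d\times d$ Schur complement, and the lifted kernel keeps that matrix stable.

Several ingredients are known. Minimizing a Gaussian average over its mean and a square root of its covariance is the basis of Gaussian variational inference [4, 18]. Stability of the Hessian under Gaussian smoothing was used in parallel optimization in [10]. Letting local variables depend affinely on a perturbation is the idea of linear decision rules [2], and temperature schedules with ratio $1+\Theta(1/\sqrt d)$ appear in [11]. Our contribution is a two-sided curvature bound (Lemma 2), the fact that it survives the elimination of any number of local variables (Lemma 4), and the resulting algorithm.

Section 2 describes the model and the outer algorithm. Section 3 establishes the properties of the lifted kernel, and Section 4 analyzes one step of the master. Section 5 derives the complexity bounds, Section 6 compares them with earlier ones, and Section 7 concludes.

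We write $e$ for the all-ones vector and $ts$ for the componentwise product. Scalar functions act on vectors componentwise. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_2$ is the spectral norm. We put $\operatorname{Sym}H=(H+H^T)/2$. The submatrix formed by the rows of $X$ in an index set $J$ is $X_J$. Logarithms are natural.

## 2 Preliminaries

Let $M\in\mathbb R^{n\times n}$ be monotone, that is, $\operatorname{Sym}M\succeq0$. The linear complementarity problem is

$$s=Mt+q,\qquad t\ge0,\quad s\ge0,\quad ts=0.\tag{2}$$

It includes LO and convex quadratic optimization. A pair is strictly feasible if $s=Mt+q$ and $t,s>0$. If such a pair exists, then for every $\mu>0$ there is a unique strictly feasible pair with $ts=\mu e$, called the $\mu$-center [14].

The problem is in *arrowhead form* if the indices are partitioned into a linking set $L$, with $|L|=d$, and blocks $J_1,\dots,J_N$, such that $M_{J_iJ_j}=0$ for $i\ne j$. We put $J=J_1\cup\dots\cup J_N$ and list the indices in $L$ first.

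The master holds $M_{LL}$ and $q_L$. Block $j$ holds $M_{J_jJ_j}$, $M_{J_jL}$, $M_{LJ_j}$, $q_{J_j}$ and its own part of the solution. In one *round*, the master broadcasts $\mathcal O(d^2)$ numbers, each block computes a $d\times(d+1)$ matrix, and the master receives the sum of these matrices. This is the size of one gradient and one Hessian, as in classical interior-point decomposition. Arithmetic is exact.

Let $\kappa\ge3$. A twice continuously differentiable function $\varphi:\mathbb R\to\mathbb R$ is called *$\kappa$-admissible* if

$$\kappa^{-1}\le\varphi''\le\kappa,\qquad\varphi''\text{ is nonincreasing and }\kappa\text{-Lipschitz}.\tag{3}$$

The monotonicity of $\varphi''$ is the weak form of the eligibility condition $\varphi'''<0$ in [1, 9]. The kernels of [9] become admissible, for a suitable $\kappa$, when they are restricted to a compact subinterval of $(0,\infty)$ and continued by their second-order Taylor polynomials at the endpoints.

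The central task is to solve the *kernel equation*

$$Mx+q+\varphi'(x)=0.\tag{4}$$

One large update of the barrier parameter reduces to (4). Given $t>0$ and $\mu>0$, define

$$M^\sharp=\mu^{-1}\operatorname{diag}(t)\,M\operatorname{diag}(t),\qquad q^\sharp=\mu^{-1}tq.\tag{5}$$

The matrix $M^\sharp$ is monotone and has the same arrowhead form as $M$. Let

$$\varphi_n(x)=-\frac1n\log x\qquad\text{for }\ \frac1{6n^2}\le x\le12n,\tag{6}$$

continued quadratically as above. Its second derivative lies in $[1/(144n^3),\,36n^3]$ and has Lipschitz constant $432n^5$. Hence $\varphi_n$ is $\kappa$-admissible with $\kappa=432n^5$.

**Algorithm 1** (Large-update decomposition method)

**Input:** a strictly feasible pair with $\frac12e\le t^0s^0\le2e$; an accuracy $\epsilon$.

1. Set $t=t^0$ and $\mu=1$.
2. While $2n\mu>\epsilon$:
   - a. Apply Algorithm 2 of Section 5 to equation (4) with data $M^\sharp,q^\sharp,\varphi_n$ and starting point $e$. Call the result $x^+$.
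   - b. Set $t\leftarrow tx^+$ and $\mu\leftarrow\mu/n$.
3. Return $t$ and $s=Mt+q$.

### Schur complements

Let $\Omega$ be a positive diagonal matrix and put $C=M+\Omega$. Define

$$T=\begin{pmatrix}I\\-C_{JJ}^{-1}C_{JL}\end{pmatrix},\qquad\widetilde T=\begin{pmatrix}I\\-C_{JJ}^{-T}C_{LJ}^T\end{pmatrix},\qquad H=C_{LL}-C_{LJ}C_{JJ}^{-1}C_{JL},$$

and let $S=\operatorname{Sym}H$. Then

$$CT=\begin{pmatrix}H\\0\end{pmatrix},\qquad\widetilde T^TC=(H\ \ 0).\tag{7}$$

Thus $H=T^TCT=\widetilde T^TC\widetilde T$. Since $M$ is monotone,

$$S\succeq T^T\Omega T\succ0,\qquad S\succeq\widetilde T^T\Omega\widetilde T.\tag{8}$$

The second inequality gives, for every matrix $G$ with $n$ rows,

$$\|S^{-1/2}\widetilde T^TG\|\le\|\Omega^{-1/2}G\|.\tag{9}$$

If $H^0$ and $\widetilde T^0$ belong to another diagonal matrix $\Omega^0$, then (7) also yields

$$H-H^0=(\widetilde T^0)^T(\Omega-\Omega^0)T.\tag{10}$$

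## 3 The Properties of the Lifted Kernel

From now on $\varphi$ is $\kappa$-admissible, and

$$\Gamma=1000\log^2\kappa.$$

### 3.1 Eligibility of the lifted kernel

Write $a=(x,\rho)$ and $\zeta=(1,\xi)$, and define $\omega(a)=\mathbb E\,\varphi''(\langle a,\zeta\rangle)$.

**Lemma 1.** The function $\psi$ is twice continuously differentiable, and

$$\nabla\psi(a)=\big(\mathbb E\,\varphi'(\langle a,\zeta\rangle),\ \omega(a)\rho\big),\qquad\kappa^{-1}I\preceq\nabla^2\psi(a)\preceq\kappa I.$$

Moreover, $\omega$ takes values in $[\kappa^{-1},\kappa]$ and is $\kappa$-Lipschitz.

*Proof.* By (3) we may differentiate twice under the expectation. Gaussian integration by parts gives $\mathbb E[\varphi'(\langle a,\zeta\rangle)\xi]=\omega(a)\rho$. The Hessian is $\mathbb E[\varphi''(\langle a,\zeta\rangle)\zeta\zeta^T]$. The remaining claims follow from (3) and $\mathbb E\,\zeta\zeta^T=I$. □

The size of the Hessian may vary by a factor $\kappa^2$ from point to point. The next lemma shows that at each single point all its eigenvalues are comparable.

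**Lemma 2.** For every $a\in\mathbb R^{1+d}$,

$$\Gamma^{-1}\omega(a)I\preceq\nabla^2\psi(a)\preceq\Gamma\,\omega(a)I.\tag{11}$$

*Proof.* After a rotation we may assume that $\rho=(\|\rho\|,0,\dots,0)$. Let $\phi$ be the standard normal density and put

$$p(\eta)=\varphi''(x+\|\rho\|\eta)/\omega(a).$$

The function $p$ is Lipschitz, nonincreasing and at most $\kappa^2$. The measure $\pi$ with density $p\phi$ is a probability measure. Let $m_1,m_2$ be its first two moments and let $\varsigma^2=m_2-m_1^2>0$. Then

$$\frac{\nabla^2\psi(a)}{\omega(a)}=\begin{pmatrix}B&0\\0&I_{d-1}\end{pmatrix},\qquad B=\begin{pmatrix}1&m_1\\m_1&m_2\end{pmatrix}.$$

By Jensen's inequality,

$$\exp(m_2/4)\le\mathbb E_\pi\exp(\eta^2/4)\le\sqrt2\,\kappa^2.$$

Hence $\operatorname{tr}B=1+m_2\le11\log\kappa$, which proves the upper bound.

For the lower bound, let $g(\eta)=\max\{m_1+\varsigma-\eta,0\}$. Integration by parts gives

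$$\mathbb E_\pi\big[g'(\eta)-\eta g(\eta)\big]=\int p\,(g\phi)'=-\int p'g\phi\ge0.$$

Together with the inequalities of Cantelli and Cauchy–Schwarz, this yields

$$\tfrac12\le\pi\{\eta<m_1+\varsigma\}=-\mathbb E_\pi g'\le-\mathbb E_\pi[\eta g]\le\sqrt{m_2}\sqrt{2\varsigma^2}.$$

Thus $\det B=\varsigma^2\ge1/(8m_2)$. The smallest eigenvalue of $B$ is at least $\det B/\operatorname{tr}B\ge1/(968\log^2\kappa)$. □

### 3.2 The block subproblems

For $X=(x,P)\in\mathbb R^{n\times(1+d)}$ with rows $X_i$, define

$$\Psi(X)=\sum_{i=1}^n\psi(X_i),\qquad F(X)=MX+(q,0)+\nabla\Psi(X).$$

When $P=0$, the first column of $F(X)$ is the left-hand side of (4), and the other columns vanish.

The master chooses $U=(y,E)\in\mathbb R^{d\times(1+d)}$, and the blocks solve

$$X_L=U,\qquad F(X)_J=0.\tag{12}$$

By the arrowhead form, (12) splits into one system for each block. These systems are the *block subproblems*.

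**Lemma 3.** System (12) has a unique solution $X(U)$, which is continuously differentiable in $U$. Every $X'$ with $X'_L=U$ satisfies

$$\|X'-X(U)\|\le\kappa\|F(X')_J\|.\tag{13}$$

*Proof.* The solutions are the fixed points of

$$X_J\mapsto(I+\kappa^{-1}M_{JJ})^{-1}\Big(X_J-\kappa^{-1}\big(\nabla\Psi(X)_J+M_{JL}U+(q_J,0)\big)\Big).\tag{14}$$

The inverse has spectral norm at most one. By Lemma 1, the map is therefore a contraction with factor $1-\kappa^{-2}$. Lemma 1 also gives

$$\langle X'-X,F(X')-F(X)\rangle\ge\kappa^{-1}\|X'-X\|^2.$$

This implies (13). It also shows that the Jacobian of $F(X)_J$ with respect to $X_J$ is invertible, so the implicit function theorem applies. □

Iteration (14) runs separately in each block and gains one digit in $\mathcal O(\kappa^2)$ steps, whatever the entries of $M$ are. It involves only one-dimensional Gaussian integrals.

The *response* to $U$ is

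$$V(U)=F(X(U))_L.$$

The master obtains it in one round, in which block $j$ returns $M_{LJ_j}X_{J_j}$.

Let $\Omega=\operatorname{diag}(\omega(X_i))$ at $X=X(U)$, and let $C,T,\widetilde T,H,S$ be the corresponding matrices from Section 2. All of them depend on $U$. By Lemma 1, the last $d$ columns of $F(X)$ equal $CP$. Therefore

$$P=TE,\qquad V(U)=(v,HE),\tag{15}$$

where $v=v(U)$ denotes the first column of the response.

The following lemma transfers (11) from the individual variables to the response. Its constants do not depend on the number of variables eliminated.

**Lemma 4.** Let $\dot V$ be the derivative of $V$ at $U$ in a direction $\dot U$, and put $\chi=\langle\dot U,\dot V\rangle$. Then

$$\|S^{-1/2}(\dot V-H\dot U)\|^2\le\Gamma\chi,\qquad\frac1{4\Gamma}\|S^{1/2}\dot U\|^2\le\chi\le2\Gamma\|S^{1/2}\dot U\|^2.$$

*Proof.* Let $\dot X$ be the derivative of $X(U)$. Let $\mathcal B=\nabla^2\Psi(X)$, which acts on row $i$ by $\nabla^2\psi(X_i)$, and put $G=\mathcal B\dot X-\Omega\dot X$. Differentiation gives

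$$M\dot X+\mathcal B\dot X=C\dot X+G=\begin{pmatrix}\dot V\\0\end{pmatrix}.\tag{16}$$

Thus $\chi=\langle\dot X,M\dot X\rangle+\langle\dot X,\mathcal B\dot X\rangle$, and both terms are nonnegative.

Write $\|D\|_C^2=\langle D,CD\rangle$. This defines a norm, and $\|D\|_C\ge\|\Omega^{1/2}D\|$. Every $\lambda\in[\Gamma^{-1},\Gamma]$ satisfies $1\le\Gamma\lambda$ and $(\lambda-1)^2\le\Gamma\lambda$. Applying Lemma 2 to each row, we obtain

$$\|\dot X\|_C^2\le\Gamma\chi,\qquad\|\Omega^{-1/2}G\|^2\le\Gamma\chi.\tag{17}$$

Multiplying (16) by $\widetilde T^T$ gives $\dot V-H\dot U=\widetilde T^TG$. The first claim now follows from (9) and (17).

Next let $D=\dot X-T\dot U$. Then $D_L=0$ and $(CD)_J=-G_J$, so

$$\|D\|_C^2=-\langle D,G\rangle\le\|D\|_C\sqrt{\Gamma\chi}.$$

Consequently

$$\|S^{1/2}\dot U\|=\|T\dot U\|_C\le\|\dot X\|_C+\|D\|_C\le2\sqrt{\Gamma\chi}.$$

Finally, put $\beta=\|S^{1/2}\dot U\|$. By the first claim,

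$$\chi=\beta^2+\langle\dot U,\dot V-H\dot U\rangle\le\beta^2+\beta\sqrt{\Gamma\chi}\le\beta^2+\tfrac12\Gamma\beta^2+\tfrac12\chi.$$

Hence $\chi\le(2+\Gamma)\beta^2\le2\Gamma\beta^2$. □

## 4 Step Size Estimation

For a temperature $\nu>0$ and an offset $w\in\mathbb R^d$, the master aims at the equations

$$v=w,\qquad E^TSE=\nu I.\tag{18}$$

To interpret them, suppose that $M$ is symmetric and $w=0$, and let $f$ be the convex function whose gradient is the left-hand side of (4). Then (12) and (18) are the stationarity conditions for $\mathbb E f(x+P\xi)-\nu\log|\det P_L|$. The entropy term involves only the $d$ linking coordinates. Symmetry of $M$ is not assumed below.

From the response (15) the master computes

$$r=\nu^{-1}E^T(v-w),\qquad\bar H=\nu^{-1}E^THE=I+R+K,$$

where $R$ is symmetric and $K$ is skew-symmetric. The proximity measure is

$$\sigma(U;\nu,w)=\|(r,R)\|.$$

If $\sigma<1$, then $E$ is invertible. No bound on $K$ is needed. We fix the parameters

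$$\alpha=\frac1{100\Gamma},\qquad\tau=\frac1{300\Gamma},\qquad\gamma=\frac\alpha{32\Gamma},\qquad\theta=\frac{\gamma\tau}{2\sqrt d}.\tag{19}$$

A *master step* with step size $\alpha$ replaces $U$ by

$$U_+=U+EZ,\qquad Z=(z,\hat Z),\qquad z=-\alpha(I+\alpha K)^{-1}r,\qquad\hat Z=-\alpha R.\tag{20}$$

Since $\|(I+\alpha K)^{-1}\|_2\le1$, we have

$$(r+Kz,\,R)=-Z/\alpha,\qquad\|Z\|\le\alpha\sigma.\tag{21}$$

**Lemma 5.** If $\sigma=\sigma(U;\nu,w)\le\tau$, then $\sigma(U_+;\nu,w)\le(1-\gamma)\sigma$.

*Proof.* For $0\le\lambda\le1$ put $U_\lambda=U+\lambda EZ$. Keeping $E$ fixed at its value before the step, define

$$r_\lambda=\nu^{-1}E^T(v(U_\lambda)-w),\qquad H_\lambda=\nu^{-1}E^TH(U_\lambda)E,\qquad S_\lambda=\operatorname{Sym}H_\lambda.$$

In particular, $r_0=r$ and $H_0=I+R+K$. By (15),

$$V_\lambda:=\nu^{-1}E^T\big(V(U_\lambda)-(w,0)\big)=\big(r_\lambda,\ H_\lambda(I+\lambda\hat Z)\big).$$

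This function is continuously differentiable in $\lambda$. So is $H_\lambda$, because $\|\hat Z\|<\frac12$. With dots denoting derivatives in $\lambda$, put

$$Y_\lambda=\dot V_\lambda-H_\lambda Z=\big(\dot r_\lambda-H_\lambda z,\ \dot H_\lambda(I+\lambda\hat Z)\big),\qquad\chi_\lambda=\langle Z,\dot V_\lambda\rangle.$$

Lemma 4, applied at $U_\lambda$ in the direction $EZ$ and divided by $\nu$, reads

$$\|S_\lambda^{-1/2}Y_\lambda\|^2\le\Gamma\chi_\lambda,\qquad\frac1{4\Gamma}\|S_\lambda^{1/2}Z\|^2\le\chi_\lambda\le2\Gamma\|S_\lambda^{1/2}Z\|^2.$$

*Stability of the Schur complement.* As long as $\frac12I\preceq S_\lambda\preceq2I$, these inequalities give

$$\|Y_\lambda\|^2\le2\Gamma\chi_\lambda,\qquad\|Z\|^2\le8\Gamma\chi_\lambda,\qquad\|Y_\lambda\|\le3\Gamma\|Z\|\le0.03\,\sigma.\tag{22}$$

In that range $\|\dot H_\lambda\|\le2\|Y_\lambda\|\le\sigma$, and therefore

$$\|H_\lambda-H_0\|\le\sigma,\qquad\|H_\lambda-I-K\|\le2\sigma.\tag{23}$$

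Since $2\sigma<\frac12$, continuity shows that (22) and (23) hold on all of $[0,1]$.

Let $Y=(u,\hat Y)=\int_0^1Y_\lambda\,d\lambda$ and $\chi=\int_0^1\chi_\lambda\,d\lambda$. Then $\|Y\|\le0.03\,\sigma$, and

$$\|Y\|^2\le2\Gamma\chi,\qquad\|Z\|^2\le8\Gamma\chi,\qquad\chi\le(1+2\sigma)\|Z\|^2+\langle Z,Y\rangle.\tag{24}$$

*The new residual.* Integrating $\dot V_\lambda=H_\lambda Z+Y_\lambda$ and using (23), we get

$$r_1=(r+Kz)+z+u+\delta,\qquad H_1(I+\hat Z)=H_0(I+\hat Z)+\hat Y+\Delta,$$

where $\|\delta\|\le2\sigma\|Z\|$ and $\|\Delta\|\le\sigma\|Z\|$. In particular, $\|r_1\|\le2\sigma$ by (21).

The step replaces $E$ by $E(I+\hat Z)$. Since $\hat Z$ is symmetric, $(I+\hat Z)K(I+\hat Z)$ is skew-symmetric. The new residuals are therefore

$$r_+=(I+\hat Z)r_1,$$

$$R_+=(I+\hat Z)(I+R)(I+\hat Z)-I+\operatorname{Sym}\big[(I+\hat Z)(\hat Y+\Delta)\big].$$

Put $W=(z+u,\ 2\hat Z+\operatorname{Sym}\hat Y)$. By (21), the difference between $(r_+,R_+)$ and $W-Z/\alpha$ consists of the three terms

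$$\delta+\hat Zr_1,\qquad\hat Z^2+\hat ZR+R\hat Z+\hat ZR\hat Z,\qquad\operatorname{Sym}\big[\hat Z\hat Y+(I+\hat Z)\Delta\big].$$

Their norms are at most $4\sigma\|Z\|$, $3\sigma\|Z\|$ and $2\sigma\|Z\|$, respectively. Hence

$$\sigma(U_+;\nu,w)\le\|W-Z/\alpha\|+9\alpha\sigma^2.\tag{25}$$

*The decrease.* By (24) and the symmetry of $\hat Z$,

$$\langle Z,W\rangle\ge\|Z\|^2+\langle Z,Y\rangle\ge(1-16\Gamma\sigma)\chi\ge\tfrac34\chi,$$

$$\|W\|^2\le(2\|Z\|+\|Y\|)^2\le50\Gamma\chi=\frac\chi{2\alpha}.$$

It follows that

$$\|W-Z/\alpha\|^2\le\frac{\|Z\|^2}{\alpha^2}-\frac\chi\alpha\le\Big(1-\frac\alpha{8\Gamma}\Big)\frac{\|Z\|^2}{\alpha^2}\le\Big(1-\frac\alpha{8\Gamma}\Big)\sigma^2.$$

Since $9\sigma\le1/(32\Gamma)$, inequality (25) now gives

$$\sigma(U_+;\nu,w)\le\Big(1-\frac\alpha{16\Gamma}+\frac\alpha{32\Gamma}\Big)\sigma=(1-\gamma)\sigma.\qquad\square$$

**Remark 1.** The step tolerates errors in the response. Suppose that $(r,\bar H)$ is known up to an error of norm $\eta\le\gamma\tau/6$, and that $\sigma\le\tau-\eta$. Then $\|Z\|\le\alpha\tau$, and the identity in (21) holds up to $2\eta$. The same proof, with $\tau$ in place of $\sigma$, gives $\sigma(U_+;\nu,w)\le(1-\gamma)\tau+2\eta$.

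The factor $\sqrt d$ in the complexity bound comes from the next lemma.

**Lemma 6.** If $\sigma(U;\nu,w)\le(1-\gamma)\tau$ and $\nu'=(1+\theta)^{\pm1}\nu$, then $\sigma(U;\nu',w)\le\tau$.

*Proof.* Put $\lambda=\nu/\nu'$, so that $|\lambda-1|\le\theta$. The residual $(r,R)$ becomes $(\lambda r,\ \lambda R+(\lambda-1)I)$. Its norm increases by at most $\theta\tau+\theta\sqrt d\le\gamma\tau$. □

## 5 Complexity Analysis of the Algorithm

The inner algorithm starts at a low temperature, with an offset chosen so that the starting point nearly satisfies (18). It raises the temperature until the offset is negligible, removes the offset, and lowers the temperature again. Define

$$\nu_0=\Big(\frac\tau{9\kappa^7d}\Big)^2,\qquad\nu_1=\frac{50\kappa^7}{(\gamma\tau)^2},\qquad k=\left\lceil\frac{\log(\nu_1/\nu_0)}{\log(1+\theta)}\right\rceil.$$

**Algorithm 2** (Solving the kernel equation)

**Input:** $M$, $q$, a $\kappa$-admissible $\varphi$, and a point $x^\circ$ with $\|Mx^\circ+q+\varphi'(x^\circ)\|\le\kappa$.

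1. Set $y=x_L^\circ$, and let $S^0$ be the matrix $S$ at $(y,0)$. Set $\nu=\nu_0$, $E=\sqrt{\nu_0}\,(S^0)^{-1/2}$, $U=(y,E)$ and $w=v(U)$.
2. Repeat $k$ times: take a master step, then set $\nu\leftarrow(1+\theta)\nu$.
3. Take a master step, then set $w\leftarrow0$.
4. Repeat $k$ times: take a master step, then set $\nu\leftarrow\nu/(1+\theta)$.
5. Compute $X(U)=(x,P)$, $r$ and $\bar H$. Return $x^+=x-P\bar H^{-1}r$.

The matrix $S^0$ is obtained in one round, in which block $j$ returns $C_{LJ_j}C_{J_jJ_j}^{-1}C_{J_jL}$.

**Lemma 7.** After Step 1, $\sigma(U;\nu_0,w)\le\tau$. Moreover, the offset chosen there satisfies

$$\|S(U')^{-1/2}w\|\le5\kappa^{7/2}\qquad\text{for every }U'\in\mathbb R^{d\times(1+d)}.\tag{26}$$

*Proof.* We use the superscripts $0$ and $1$ for quantities at $(y,0)$ and $(y,E)$, respectively. Since $E^TS^0E=\nu_0I$, inequality (8) gives

$$\|T^0E\|\le\sqrt{\kappa d\nu_0},\qquad\|\widetilde T^0E\|_2\le\sqrt{\kappa\nu_0}.$$

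Let $X'=X^0+(0,T^0E)$. Then $X'_L=(y,E)$, and $(MT^0E)_J=-(\Omega^0T^0E)_J$ by (7). Lemma 1 therefore gives $\|F(X')_J\|\le2\kappa\|T^0E\|$. By (13),

$$\|X^1-X^0\|\le(2\kappa^2+1)\|T^0E\|\le\eta:=3\kappa^{5/2}\sqrt{d\nu_0}\le1.$$

It follows that $\|\Omega^1-\Omega^0\|_2\le\kappa\eta$. The last $d$ columns of $X^0$ vanish, so also $\|T^1E\|\le\eta$. By (10),

$$\|R\|\le\nu_0^{-1}\|E^T(H^1-H^0)E\|\le\nu_0^{-1}\sqrt{\kappa\nu_0}\,\kappa\eta^2=9\kappa^{13/2}d\sqrt{\nu_0}\le\tau.$$

Since $r=0$ by the choice of $w$, the first claim holds.

For the second claim, put $X^\circ=(x^\circ,0)$. Then $F(X^\circ)=(g,0)$ with $\|g\|\le\kappa$. By (13), $\|X^0-X^\circ\|\le\kappa^2$, and hence $\|X^1-X^\circ\|\le2\kappa^2$.

Let $x^1$ be the first column of $X^1$, and let $g'$ be the first column of $\nabla\Psi(X^1)-\nabla\Psi(X^\circ)$. Then $\|g'\|\le2\kappa^3$ and

$$\begin{pmatrix}w\\0\end{pmatrix}=g+g'+M(x^1-x^\circ).$$

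Now let $\Omega,C,\widetilde T,S$ belong to an arbitrary $U'$. Since $(x^1-x^\circ)_L=0$, equation (7) gives $\widetilde T^TC(x^1-x^\circ)=0$. Thus

$$w=\widetilde T^T\big(g+g'-\Omega(x^1-x^\circ)\big).$$

By (9), $\|S^{-1/2}w\|\le\sqrt\kappa\,(\kappa+4\kappa^3)\le5\kappa^{7/2}$. □

**Lemma 8.** If $\sigma(U;\nu_0,0)\le\tau$, then the point $x^+$ of Step 5 satisfies

$$\|Mx^++q+\varphi'(x^+)\|\le\kappa^{-2}.$$

*Proof.* By (8) and (15), $\|P\|^2\le\kappa\operatorname{tr}(E^TSE)\le2\kappa d\nu_0$. Since $\operatorname{Sym}\bar H\succeq(1-\tau)I$, we have $\|\bar H^{-1}r\|\le\tau/(1-\tau)\le\frac12$. Hence $\|x^+-x\|\le\frac12\|P\|$.

Let $\bar g$ be the first column of $\nabla\Psi(x,P)$. By Lemma 1, $\|\bar g-\varphi'(x)\|\le\kappa\|P\|$. Since $HE\bar H^{-1}r=v$, equations (7) and (15) give

$$Mx+q+\bar g=\begin{pmatrix}v\\0\end{pmatrix}=-C(x^+-x).$$

Therefore

$$Mx^++q+\varphi'(x^+)=\varphi'(x^+)-\bar g-\Omega(x^+-x).$$

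The norm of the right-hand side is at most

$$\kappa\|P\|+2\kappa\|x^+-x\|\le2\kappa\sqrt{2\kappa d\nu_0}\le\kappa^{-2}.\qquad\square$$

**Theorem 2.** Let $M$ be monotone and in arrowhead form with $d\ge1$ linking indices, and let $\varphi$ be $\kappa$-admissible. Suppose that the residual of (4) at $x^\circ$ has norm at most $\kappa$ and that the block subproblems are solved exactly. Then Algorithm 2 reduces this norm to at most $\kappa^{-2}$ in

$$\mathcal O\big(\sqrt d\,\log^6\kappa\,\log(\kappa d)\big)$$

rounds.

*Proof.* We show that $\sigma\le\tau$ before every master step and at Step 5. This holds initially by Lemma 7. Each master step brings $\sigma$ down to at most $(1-\gamma)\tau$ by Lemma 5, and Lemma 6 covers the changes of temperature.

It remains to consider the removal of the offset. After the master step in Step 3 we have $\nu\ge\nu_1$ and $E^TSE\preceq2\nu I$. By (26), setting $w=0$ increases $\sigma$ by at most

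$$\nu^{-1}\|E^Tw\|\le\sqrt{2/\nu}\,\|S^{-1/2}w\|\le\sqrt{50\kappa^7/\nu_1}=\gamma\tau.$$

At Step 5 we have $\nu=\nu_0$ and $w=0$, so Lemma 8 applies.

The algorithm uses at most $2k+5$ rounds. By (19), $1/\theta=\mathcal O(\sqrt d\,\Gamma^3)$. Also $\log(\nu_1/\nu_0)=\mathcal O(\log(\kappa d))$, and the bound follows. □

The bound in Theorem 2 involves neither $n$ nor the entries of $M$. Other starting points and accuracies are covered by enlarging $\kappa$.

### Large-update methods

*Proof of Theorem 1.* We show by induction that $(t,s)$ is strictly feasible and that

$$\tfrac12\mu e\le ts\le2\mu e.\tag{27}$$

This holds at the start. Assume it at the beginning of an outer iteration, and put $\kappa=432n^5$ and $\bar s=M^\sharp e+q^\sharp=ts/\mu$. The residual of the kernel equation at $e$ is $\bar s-e/n$, whose norm is at most $2\sqrt n\le\kappa$. Thus Theorem 2 applies.

Let $(x^*,s^*)$ be the $(1/n)$-center of the scaled problem, so that $s^*=M^\sharp x^*+q^\sharp$ and $x^*s^*=e/n$. Monotonicity gives $\langle x^*-e,s^*-\bar s\rangle\ge0$, that is,

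$$\langle x^*,\bar s\rangle+\langle e,s^*\rangle\le1+\langle e,\bar s\rangle\le3n.$$

Hence $x_i^*\le6n$ and $s_i^*\le3n$, and so $x_i^*\ge1/(3n^2)$. By (6), $x^*$ solves the kernel equation.

The left-hand side of that equation is strongly monotone with modulus $\kappa^{-1}$. The output of Algorithm 2 therefore satisfies

$$\|x^+-x^*\|\le\kappa^{-1}\le\frac1{6n^2}.$$

In particular, every component of $x^+$ lies in the interval of (6). With $s^+=M^\sharp x^++q^\sharp$, we obtain

$$\Big|x_i^+s_i^+-\frac1n\Big|=x_i^+\big|s_i^++\varphi_n'(x_i^+)\big|\le12n\kappa^{-2}\le\frac1{2n}.$$

The new complementarity products are $\mu x^+s^+$, and the new barrier parameter is $\mu/n$. Thus strict feasibility and (27) are preserved.

At termination, $t^Ts\le2n\mu\le\epsilon$. There are $\lceil\log(2n/\epsilon)/\log n\rceil$ outer iterations, and each takes $\mathcal O(\sqrt d\log^7n)$ rounds by Theorem 2. This proves the theorem. □

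### Linear optimization

Consider the pair

$$\min\{c^Tx:Ax\ge b,\ x\ge0\},\qquad\max\{b^Ty:A^Ty\le c,\ y\ge0\}.\tag{28}$$

Suppose that $A$ becomes block diagonal after a given set of rows and columns, $d$ in total, is deleted. Equations and free variables can be split in the usual way, which at most doubles $d$.

The self-dual embedding [20] is problem (2) with

$$M_0=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix},\qquad p=e-M_0e,\qquad M=\begin{pmatrix}M_0&p\\-p^T&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\n\end{pmatrix},$$

where $n$ is the order of $M$. The matrix $M$ is skew-symmetric and in arrowhead form with $d+2$ linking indices. Since $Me+q=e$, we may start at $t^0=s^0=e$. One preliminary round gives the master the linking entries of $p$ and the number $\|p\|$.

**Corollary 1.** Suppose that (28) has an optimal pair $(x^*,y^*)$, and put

$$\varrho=1+\|x^*\|_1+\|y^*\|_1+\|Ax^*-b\|_1+\|c-A^Ty^*\|_1.$$

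Let $0<\epsilon\le1$. With exact block solves, the outer iterations of Algorithm 1 yield $\tilde x,\tilde y\ge0$ such that

$$A\tilde x\ge b-\epsilon e,\qquad A^T\tilde y\le c+\epsilon e,\qquad c^T\tilde x-b^T\tilde y\le\epsilon$$

within $\mathcal O\big(\sqrt{d+1}\,\log^6n\,\log(n\varrho(1+\|p\|)/\epsilon)\big)$ rounds.

*Proof.* Write an outer iterate as $t=(\bar t,\vartheta)$ with $\bar t=(y,x,h)$, and let $\bar s=M_0\bar t+\vartheta p>0$. The pair $(\tilde x,\tilde y)=(x,y)/h$ satisfies the three inequalities as soon as $\|p\|\vartheta/h\le\epsilon$. The master can use this as its stopping test, because $h$ and $\vartheta$ are linking variables.

Skew-symmetry gives $t^Ts=n\vartheta$, so $\vartheta\le2\mu$ by (27). Let $\bar t^*=(y^*,x^*,1)$ and $\bar s^*=M_0\bar t^*\ge0$. Then

$$\langle\bar t^*,\bar s\rangle+\langle\bar s^*,\bar t\rangle=\vartheta\langle p,\bar t^*\rangle=\vartheta\varrho.$$

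The slack paired with $h$ is therefore at most $2\mu\varrho$, and (27) gives $h\ge1/(4\varrho)$. Hence the test is passed once $8\mu\varrho\|p\|\le\epsilon$. Each outer iteration divides $\mu$ by $n$, and the bound follows as in Theorem 1. □

For a two-stage stochastic LO problem with finitely many scenarios, $d$ is the number of first-stage variables. Each scenario forms a block, and the first-stage constraints form one more. No assumption of complete recourse is needed.

## 6 Theoretical Comparison of Decomposition Methods

Table 1 compares the numbers of rounds, with all logarithmic factors omitted. Its second row is obtained by giving the epigraph of each block's value function the universal barrier of [17].

**Table 1:** Rounds for $N$ blocks, total dimension $n$ and $d$ links.

| Method | Rounds | Numbers per message |
|---|---|---|
| Logarithmic barrier decomposition [16, 23] | $\sqrt n$ | $\mathcal O(d^2)$ |
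| Universal barrier for each block [17] | $\sqrt{Nd}$ | $\mathcal O(d^2)$ |
| Cutting planes in the master [22] | $d$ | $\mathcal O(d)$ |
| Lee–Sidford weights, blocks without private variables [8, 15] | $\sqrt d$ | $\mathcal O(d^2)$ |
| Lifted kernel, arbitrary linear blocks (Corollary 1) | $\sqrt d$ | $\mathcal O(d^2)$ |

For example, take $d$ scenarios, each with $d$ private variables and $\Theta(d)$ constraints. The first three bounds are of order $d$, and so is the square root of the rank. The new bound is of order $\sqrt d$.

The relation to the weights of Lee and Sidford can be seen from (8), (15) and (18). On the path followed by the master, the numbers $\omega(X_i)\|P_i\|^2/\nu$ sum to at most $d$. They play the role of Lewis weights, but they measure only the influence of each variable on the linking quantities.

Other algorithms for block-structured problems, such as [5, 7], address the total running time. That is a different measure from the one studied here.

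## 7 Conclusion

With exact block solves, an arrowhead LO problem can be coordinated in a number of rounds proportional to the square root of the number of its links, up to logarithmic factors. The same holds for monotone complementarity problems with a well-centered starting point. The proof uses a familiar property of kernel functions, that their second derivative decreases. After lifting, this property gives a two-sided curvature bound that survives the elimination of all local variables.

**Limitations:** The theorems count rounds. They do not improve the total arithmetic cost, since each lifted subproblem has $d+1$ times as many unknowns as its block. Cutting-plane methods also send fewer numbers in total. Apart from Remark 1, inexact solves and rounding errors are not analyzed. The constants are large, no numerical tests were made,^ and we prove no matching lower bound.

**Future Directions:** It remains open whether Lemma 2 has an analogue for semidefinite or general convex blocks. Further questions are whether the messages can be compressed and how far the power of $\log n$ can be lowered.
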